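# Combinatorial Bandits Modulo Subspaces: An Oracle-Efficient Forecaster

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster repeatedly picks one of $N$ vectors in a set $\mathcal S\subseteq\{0,1\}^d$ and observes only its own linear loss, which is at most $B$. The best known general regret bound after $n$ rounds has order $B\sqrt{nd\ln N}$. We replace $\sqrt{d\ln N}$ by a quantity $\mathcal D(\mathcal S)$ that counts the actions modulo a chain of subspaces. It is never larger, and it can be smaller by a factor of nearly $d^{1/4}$. One forecaster has expected regret $O(B\,\mathcal D(\mathcal S)\sqrt{n\ln n})$ on every class when $n\ge d^4$. It runs in polynomial time given a linear optimization oracle, and it is not told the subspaces. Without the efficiency requirement, the logarithm and the condition on $n$ can be dropped. Conversely, if all actions have the same weight and $n\ge Cd^{13}$, an adaptive opponent forces this regret on some subclass of $\mathcal S$, up to logarithmic factors.

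## 1 Introduction

In a combinatorial bandit problem the actions are paths, matchings, trees or other subsets of $d$ components. The forecaster pays the sum of the losses of the components it uses and learns only this sum. Cesa-Bianchi and Lugosi [5] proved that their forecaster ComBand has expected regret at most

$$2B\sqrt{\Big(\frac{B}{d\lambda_{\min}}+1\Big)nd\ln N},$$

where $\lambda_{\min}$ is an eigenvalue that depends on the exploration distribution. The eigenvalue was later removed [4], leaving a bound of order $B\sqrt{nd\ln N}$.

That bound has two weaknesses. First, it multiplies the whole entropy $\ln N$ by the whole dimension $d$, even when most of the entropy lies in a few directions. Second, the forecasters behind it sample from exponential weights over $\mathcal S$, which may be much harder than optimizing over $\mathcal S$.

We address both with a forecaster that follows a perturbed leader. Its Gaussian perturbation is shaped by the past loss estimates. We show that this shape adapts to every chain of subspaces at once: for horizons $n\ge d^4$, each part of the entropy is charged only for the dimension in which it lies. We also show that, for classes of constant weight and polynomially long horizons, no regret bound that is monotone in the class can be smaller by more than logarithmic factors.

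Sections 2 and 3 give the model and the earlier results. Section 4 presents the forecaster and our two theorems, which are proved in Sections 5 and 6. Section 7 contains examples.

## 2 Statement of the problem

Let $\mathcal S\subseteq\{0,1\}^d$ have $N$ elements, with $d,N\ge2$, and let $B=\max_{v\in\mathcal S}\|v\|_1$. In each round $t=1,\dots,n$:

1. The opponent selects a hidden vector $\ell_t\in[0,1]^d$, which may depend on earlier rounds.
2. The forecaster selects $v_t\in\mathcal S$, possibly at random.
3. The forecaster observes the cost $\ell_t^\top v_t$.

As in [5], the *expected regret* is $\max_{z\in\mathcal S}\mathbb E\sum_t\ell_t^\top(v_t-z)$. Its minimax value is denoted by $R_n(\mathcal S)$. The class has *constant weight* if $\|v\|_1=B$ for all $v\in\mathcal S$.

An *oracle* returns a maximizer $a(x)$ of $x^\top v$ over $v\in\mathcal S$, for any $x\in\mathbb R^d$. Running times count oracle calls, arithmetic operations on reals, and random draws.

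For a subspace $U$, let $\mathcal S/U=\{v+U:v\in\mathcal S\}$. Define

$$\mathcal D(\mathcal S)=\min\sum_{l=0}^{L-1}\sqrt{\dim U_{l+1}\,\ln|\mathcal S/U_l|},$$

where the minimum is over all chains of subspaces $\{0\}=U_0\subseteq\dots\subseteq U_L=\mathbb R^d$. The chain with $L=1$ shows that $\mathcal D(\mathcal S)\le\sqrt{d\ln N}$.

Put $N_k=\min\{|\mathcal S/U|:\dim U<k\}$ and $\sigma(\mathcal S)=\max_{1\le k\le d}\sqrt{k\ln N_k}$. Then

$$\sigma(\mathcal S)\le\mathcal D(\mathcal S)\le2(1+\log_2d)\,\sigma(\mathcal S).\tag{1}$$

For the first inequality, keep only the last term with $\dim U_l<k$. For the second, let $U_l$ be the sum of subspaces attaining $N_1,N_2,N_4,\dots,N_{2^l}$, and end with $\mathbb R^d$ once $2^l>d$. Then $\dim U_{l+1}<2^{l+2}$, so each term is at most $2\sigma(\mathcal S)$.

We write $\|x\|_M^2=x^\top Mx$. The letters $c,C$ denote positive universal constants whose values may change.

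## 3 Relation to previous work

**General bounds.** Following Dani, Hayes and Kakade [7] and [5], Bubeck, Cesa-Bianchi and Kakade [4] obtained regret $O(B\sqrt{nd\ln N})$ for every finite class. Zimmert and Lattimore [24] proved this rate with high probability. Cohen, Hazan and Koren [6] showed that it is tight up to logarithms for particular classes.

**Efficient forecasters.** For general classes, the best polynomial-time guarantee we know of has order $Bd\sqrt n$ up to logarithms [11, 12]. Efficient forecasters with the rate $B\sqrt{nd\ln N}$, up to logarithms, exist for special classes, including several in [5], paths in acyclic graphs [17] and $m$-sets [3]. Perturbed leaders [13] were used for linear bandits on two particular sets by Lévy et al. [16]. Wei [23] treats general sets and obtains $\widetilde O(Bd\sqrt n)$ when exploration follows an optimal design. That work is the closest to ours algorithmically.

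**Bounds that depend on the class.** An unconstrained multitask problem can be solved one task at a time, which already beats $\sqrt{d\ln N}$ when the tasks have very different sizes. Gaussian widths play a related role in best-arm identification [19]. Gouverneur et al. [10] chain information-theoretic bounds over metric scales, whereas our chains are made of subspaces.

**Borrowed techniques.** The covariance update is that of full-matrix AdaGrad [8], and the smoothed-maximum potential follows [1]. We claim no novelty for adaptive perturbations as such. Lemma 3 is a conditional form of the selection-bias bound of Russo and Zou [21]. The new step is to pair it with a determinant bound on each subspace.

Section 6.1 combines the information argument of Russo and Van Roy [20] with exploration by optimization [15]. The lower bound uses noise shared by all components, as in [6], and an update modelled on Eldan's stochastic localization [9]. Maximizing over subclasses imitates hereditary discrepancy [18].

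## 4 The forecasting strategy

We use two known polynomial-time procedures.

* If $\mathcal S$ spans $\mathbb R^d$, then $O(d^2\ln d)$ oracle calls find a basis in $\mathcal S$ in which every action has coefficients in $[-2,2]$ [2].
* For an explicit list of vectors spanning $\mathbb R^d$, one can compute a distribution $\pi$ on the list such that $v^\top(\mathbb E_\pi vv^\top)^{-1}v\le2d$ for every listed $v$ [14]. We call $\pi$ a *design*.

The span of $\mathcal S$ is found with $2d$ oracle calls. Keep a list of independent actions and a list of vectors orthogonal to $\mathcal S$. Querying $\pm x$, for a nonzero $x$ orthogonal to both lists, extends one of them.

Restricting to the span and changing basis does not increase $\mathcal D(\mathcal S)$. After dividing the losses by $B$, we may therefore assume in the algorithm and in Section 5 that $d$ is the dimension of the span and

$$e_1,\dots,e_d\in\mathcal S\subseteq[-2,2]^d,\qquad|\ell_t^\top v|\le1\ \text{ for all }v\in\mathcal S.$$

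> **Algorithm ShapeBand**
>
> **Parameters** $\gamma=\sqrt{d/n}$ and $m=\lceil72d^3\gamma^{-1}\ln(8nd^4/\gamma)\rceil$
>
> **Initialization** $\widetilde L_0=0$ and $V_0=I$
>
> **For** $t=1,\dots,n$
>
> 1. Draw $Z_1,\dots,Z_m$ independently from $\mathcal N(-\widetilde L_{t-1},V_{t-1})$. List $a(Z_1),\dots,a(Z_m),e_1,\dots,e_d$.
> 2. Let $q_t$ be the empirical law of the $a(Z_i)$ and $\pi_t$ a design for the list. Set $p_t=(1-\gamma)q_t+\gamma\pi_t$ and $P_t=\mathbb E_{p_t}vv^\top$.
> 3. Play $v_t\sim p_t$ and observe its cost.
> 4. If $\|P_t^{-1}v\|_{V_{t-1}^{-1}}\le1/2$ for every listed $v$, call the round *regular* and set $\widetilde\ell_t=u_t=(\ell_t^\top v_t)P_t^{-1}v_t$.
> 5. Otherwise set $\widetilde\ell_t=0$. Take a violating $v$ and let $u_t$ be $P_t^{-1}v$ scaled down so that $\|u_t\|_{V_{t-1}^{-1}}=1/2$.
> 6. Set $\widetilde L_t=\widetilde L_{t-1}+\widetilde\ell_t$ and $V_t=V_{t-1}+u_tu_t^\top$.

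Step 5 widens the perturbation in a direction where a single estimate could be too large for it. Neither $N$ nor any subspace appears in the algorithm.

**Theorem 1** *Let $n\ge4d$. ShapeBand runs in time polynomial in $d$ and $n$, and its expected regret is at most*

$$13B\,\mathcal D(\mathcal S)\sqrt{n\ln n}+CB\,d^{5/4}n^{1/4}\ln n.$$

*If $n\ge d^4$, its expected regret is at most $CB\,\mathcal D(\mathcal S)\sqrt{n\ln n}$. The same bounds hold for any finite $\mathcal S\subset\mathbb R^d$ with $N\ge2$ and any losses with $|\ell_t^\top v|\le B$ on $\mathcal S$.*

For $n\ge d^4$, and up to logarithms, this improves the general efficient rate $Bd\sqrt n$ by a factor of at least $\sqrt{d/\ln N}$. On the classes of Section 7 it also improves the rate of [4] by a power of $d$. The next result shows that $\mathcal D$ is the right quantity.

**Theorem 2**

*(a) For every class and every $n$, $\;R_n(\mathcal S)\le B\,\mathcal D(\mathcal S)\sqrt{n/2}$.*

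*(b) If $\mathcal S$ has constant weight and $n\ge Cd^{13}$, then*

$$\max_{\mathcal T\subseteq\mathcal S}R_n(\mathcal T)\ \ge\ \frac{cB\,\sigma(\mathcal S)\sqrt n}{\ln^{3/2}d}.$$

The bound in (a) is always smaller than the ComBand bound, though its forecaster is not efficient. To interpret (b), suppose that $R_n(\mathcal T)\le Bf(\mathcal T)\sqrt n$ for all $\mathcal T\subseteq\mathcal S$, where $f$ is monotone under inclusion, as $\sqrt{d\ln N}$ is. Under the hypotheses of (b), inequality (1) gives $f(\mathcal S)\ge c\,\mathcal D(\mathcal S)/\ln^{5/2}d$.

## 5 Proof of Theorem 1

We begin with three lemmas. Fix $x\in\mathbb R^d$ and $V\succ0$, and let $g$ be a standard normal vector. Put

$$Z=-x+V^{1/2}g,\quad a=a(Z),\quad\Phi(x,V)=\mathbb E\,a^\top Z,\quad M=\mathbb E\,aa^\top,\quad G=\mathbb E\,ag^\top.$$

Distinct actions are tied with probability zero.

**Lemma 3** *Let $U$ be a subspace and $\Pi$ an orthogonal projection whose range is orthogonal to $V^{1/2}U$. If $P\succ0$ and $M\preceq\lambda P$, then*

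$$\|P^{-1/2}G\Pi\|_F^2\le2\lambda\ln|\mathcal S/U|.$$

**Proof:** Let $g'$ be the projection of $g$ onto $V^{1/2}U$. If $v-v'\in U$, then $(v-v')^\top Z$ is a function of $g'$. Hence $g'$ determines the best action in each coset, and given $g'$ the leader $a$ takes at most $|\mathcal S/U|$ values.

Condition on $g'$, which is independent of $\Pi g$. If an event has probability $q>0$ and $b$ is the mean of $\Pi g$ given this event, then by Jensen's inequality

$$e^{\|b\|^2}\le\mathbb E[e^{b^\top g}\mid\text{event}]\le e^{\|b\|^2/2}/q.$$

Thus $\|b\|^2\le2\ln(1/q)$. Averaging over the values of $a$ shows that $\bar g=\mathbb E[\Pi g\mid a,g']$ satisfies $\mathbb E\|\bar g\|^2\le2\ln|\mathcal S/U|$. Finally, for any matrix $A$ with $\|A\|_F=1$,

$$\operatorname{tr}(A^\top P^{-1/2}G\Pi)=\mathbb E\,\bar g^\top A^\top P^{-1/2}a\le\sqrt{\lambda\,\mathbb E\|\bar g\|^2}.\qquad\blacksquare$$

**Lemma 4** *Let $w=V^{-1/2}u$ satisfy $\|w\|\le1/2$, and let $b\in\{0,1\}$. Then*

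$$\Phi(x+bu,V+uu^\top)-\Phi(x,V)\le-b\,u^\top\mathbb Ea+\frac{1+b}2u^\top Gw+C\|u\|_M\|w\|^2.$$

**Proof:** Let $\phi(s)=\mathbb E\max_{v\in\mathcal S}v^\top(Z+su)$. Differentiating and then shifting the Gaussian measure gives

$$\phi'(s)=\mathbb E\big[u^\top a\;e^{sw^\top g-s^2\|w\|^2/2}\big].$$

Write the exponential as $1+sw^\top g+r_s$. Then

$$\mathbb Er_s^2=e^{s^2\|w\|^2}-1-s^2\|w\|^2\le s^4\|w\|^4e^{s^2/4}.$$

By Cauchy–Schwarz and integration, for every real $s$,

$$\phi(s)-\phi(0)\le s\,u^\top\mathbb Ea+\frac{s^2}2u^\top Gw+|s|^3e^{s^2/8}\|u\|_M\|w\|^2.$$

Average over $s\sim\mathcal N(-b,1)$. $\blacksquare$

We now turn to the algorithm. Since the list contains $e_1,\dots,e_d$, the matrix $(\mathbb E_{\pi_t}vv^\top)^{-1}$ has trace at most $2d^2$. With $\varepsilon=\gamma/(2d^2)$, every round therefore satisfies

$$\gamma\,\mathbb E_{\pi_t}vv^\top\succeq\varepsilon I,\qquad\|u_t\|_{P_t}^2\le2d/\gamma=2\sqrt{nd}.\tag{2}$$

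Put $w_t=V_{t-1}^{-1/2}u_t$, so that $\|w_t\|\le1/2$.

**Lemma 5** *For a subspace $U$, let $w_t^U$ be the projection of $w_t$ onto $V_{t-1}^{1/2}U$. Then $\sum_t\|w_t^U\|^2\le8\dim U\ln n$.*

**Proof:** By (2), $\|u_t\|^2\le4nd^2$, so $\|V_n\|\le1+4n^2d^2\le n^4$. Let the columns of $O$ be an orthonormal basis of $U$. Then

$$1+\|w_t^U\|^2=1+u_t^\top O(O^\top V_{t-1}O)^{-1}O^\top u_t=\frac{\det O^\top V_tO}{\det O^\top V_{t-1}O}.$$

Use $s\le2\ln(1+s)$ on $[0,1]$ and telescope. $\blacksquare$

Taking $U=\mathbb R^d$ shows that at most $32d\ln n$ rounds are not regular.

**Proof of Theorem 1:** Let $\bar a_t,M_t,G_t$ be $\mathbb Ea,M,G$ evaluated at $(\widetilde L_{t-1},V_{t-1})$. They are determined by the past.

*Comparing $M_t$ with $P_t$.* The matrix Chernoff bound [22] concerns the average of $m$ independent positive semidefinite $d\times d$ matrices with mean $I$ and norm at most $\kappa$. It states that this average has an eigenvalue below $1/2$ with probability at most $de^{-m/(8\kappa)}$. Apply it to

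$$(M_t+\varepsilon I)^{-1/2}\big(a(Z_i)a(Z_i)^\top+\varepsilon I\big)(M_t+\varepsilon I)^{-1/2},$$

with $\kappa=9d^3/\gamma$. Except with probability $\gamma/(8nd^3)$, we get $M_t\preceq2(\mathbb E_{q_t}vv^\top+\varepsilon I)\preceq4P_t$, using (2) and $\gamma\le1/2$. In all cases $M_t\preceq4dI\preceq(8d^3/\gamma)P_t$. So there is a $\lambda_t\ge4$, determined before $v_t$ is drawn, with

$$M_t\preceq\lambda_tP_t,\qquad\mathbb E\lambda_t\le4+1/n.\tag{3}$$

*Telescoping.* Fix $z\in\mathcal S$. We have $\mathbb E\ell_t^\top v_t\le\mathbb E\ell_t^\top\bar a_t+2\gamma$. Regularity is decided before $v_t$ is drawn, and in a regular round $\widetilde\ell_t$ has conditional mean $\ell_t$. Hence

$$\mathbb E\sum_t\ell_t^\top(v_t-z)\le2\gamma n+64d\ln n+\mathbb E\sum_t\widetilde\ell_t^\top(\bar a_t-z).$$

Sum Lemma 4 over the rounds, using $\Phi(0,I)\le2d$ and $\Phi(\widetilde L_n,V_n)\ge-\widetilde L_n^\top z$. In a round that is not regular,

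$$u_t^\top G_tw_t\le\|u_t\|_{M_t}\|w_t\|=2\|u_t\|_{M_t}\|w_t\|^2.$$

Therefore

$$\sum_t\widetilde\ell_t^\top(\bar a_t-z)\le2d+\sum_{t\text{ regular}}u_t^\top G_tw_t+C\sum_t\|u_t\|_{M_t}\|w_t\|^2.$$

By (2) and (3), $\|u_t\|_{M_t}\le\sqrt{2\lambda_t}\,(nd)^{1/4}$, and $\sqrt{\lambda_t}\le2+(\lambda_t-4)$. Lemma 5 and (3) then bound the expectation of the last sum by $C(nd)^{1/4}d\ln n$.

*Chaining.* Fix a chain attaining $\mathcal D(\mathcal S)$. Let $\Pi_{t,l}$ project onto the orthogonal complement of $V_{t-1}^{1/2}U_l$ in $V_{t-1}^{1/2}U_{l+1}$. These projections sum to $I$, so

$$u_t^\top G_tw_t\le\sum_l\|\Pi_{t,l}G_t^\top u_t\|\,\|w_t^{U_{l+1}}\|.$$

In a regular round, the conditional mean of $u_tu_t^\top$ is at most $P_t^{-1}$. By Lemma 3, the conditional mean of $\|\Pi_{t,l}G_t^\top u_t\|^2$ is then at most $2\lambda_t\ln|\mathcal S/U_l|$. Cauchy–Schwarz, (3) and Lemma 5 give

$$\mathbb E\sum_{t\text{ regular}}u_t^\top G_tw_t\le\sum_l\sqrt{10n\ln|\mathcal S/U_l|}\sqrt{8\dim U_{l+1}\ln n}\le9\,\mathcal D(\mathcal S)\sqrt{n\ln n}.$$

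The affine dimension of $\mathcal S$ is at least $d/2$, so $\sqrt d\le2\mathcal D(\mathcal S)$ by (1). Thus $2\gamma n\le4\mathcal D(\mathcal S)\sqrt n$, and the first bound follows. If $n\ge d^4$, then $d^{5/4}n^{1/4}\ln n\le C\sqrt{nd\ln n}$, which gives the second.

Each round uses $m=O(d^{5/2}\sqrt n\ln n)$ oracle calls, one design computation and polynomially many further operations. $\blacksquare$

## 6 Proof of Theorem 2

### 6.1 The upper bound

Divide the losses by $B$, and replace the observed cost by a random bit $y$ with that mean. Take an optimal chain and cut it at the first $U_L$ with $|\mathcal S/U_L|=1$. For $l<L$, put $d_l=\dim U_{l+1}$ and $\eta_l=\sqrt{8\ln|\mathcal S/U_l|/(nd_l)}$.

A *state* $q$ consists of a strictly positive distribution $q_l$ on each $\mathcal S/U_l$. Let

$$F(q,z)=\sum_l\frac1{\eta_l}\ln\frac1{q_l(z+U_l)}\ge0.$$

A *move* consists of a law $p$ for the action $v$ and a next state $q^{v,y}$ for each outcome. We claim that for every $q$ and $\varepsilon>0$, some move satisfies, for all $z$ and $\ell$,

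$$\mathbb E\big[\ell^\top(v-z)+F(q^{v,y},z)\big]-F(q,z)\le\frac18\sum_l\eta_ld_l+\varepsilon.\tag{4}$$

Starting from uniform distributions and summing (4) gives expected regret at most $\mathcal D(\mathcal S)\sqrt{n/2}+n\varepsilon$, which proves (a).

The left side of (4) is affine in $\ell$, so only finitely many pairs $(z,\ell)$ matter. Two moves can be mixed by mixing their laws and averaging their next states with the conditional weights given $v$. By convexity of $F$, the left side for the mixed move is at most the mixture of the left sides. The separating hyperplane theorem therefore reduces the claim to proving (4) on average, for an arbitrary given law of $(z,\ell)$.

Given such a law, draw $v$ as an independent copy of $z$, and let $q_l^{v,y}$ be the posterior law of $z+U_l$. Making these laws strictly positive has arbitrarily small cost. The terms involving $F$ then average to at most $-\sum_lI_l/\eta_l$, where $I_l$ is the mutual information between $z+U_l$ and $(v,y)$. With $b_l=\mathbb E[\ell\mid z+U_l]-\mathbb E\ell$, Pinsker's inequality gives $I_l\ge2\mathbb E(b_l^\top v)^2$.

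The martingale differences $\Delta_l=\mathbb E[z\mid z+U_l]-\mathbb E[z\mid z+U_{l+1}]$ lie in $U_{l+1}$ and sum to $z-\mathbb Ez$. The covariance $\Gamma_l$ of $\Delta_l$ thus has rank at most $d_l$ and satisfies $\Gamma_l\preceq\mathbb Evv^\top$. By Cauchy–Schwarz,

$$\mathbb E\ell^\top(v-z)=-\sum_l\mathbb Eb_l^\top\Delta_l\le\sum_l\sqrt{d_l\,\mathbb E\|b_l\|_{\Gamma_l}^2}\le\sum_l\sqrt{\frac{d_lI_l}2}\le\sum_l\Big(\frac{\eta_ld_l}8+\frac{I_l}{\eta_l}\Big).$$

This proves (4). $\blacksquare$

### 6.2 An opponent

Consider nonempty finite sets $X_j\subset\mathbb R^d$ with weights $\omega_j>0$, where $\sum_j\omega_j\le1$. For a tuple $p$ of distributions $p_j$ on $X_j$, write

$$K(p)=\sum_j\omega_j\mathrm{KL}(p_j\,\|\,\mathrm{unif}\,X_j),\qquad\Gamma(p)=\sum_j\omega_j\mathrm{Cov}(p_j).$$

**Lemma 6** *Let $\mathcal T\subseteq\{0,1\}^d$ have constant weight $B$, and let $X_j\subseteq\operatorname{conv}\mathcal T$. Let $\Pi$ be a matrix with at most $d$ rows such that $\|\Pi v\|\le1$ on $\mathcal T$. Suppose that $h,\tau>0$ and that*

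$$K(p)\le h\quad\text{implies}\quad\operatorname{tr}\big[(\Pi\Gamma(p)\Pi^\top)^{1/2}\big]\ge\tau.$$

*Then $R_n(\mathcal T)\ge B\tau\sqrt{nh}/72$ for all $n\ge h(Bd^2\|\Pi\|^2/\tau)^2$.*

**Proof:** *One round.* Each of the vectors $\pm\mathbf 1/B$ and $\pm(2e_i-\mathbf 1/B)$ has entries in $[-2,2]$ and inner product $\pm1$ with every action. Their convex hull contains every $\pm e_i$. So any $u$ with $\|u\|_1\le1$ is the mean of a random vector $\zeta$ taking these values.

Independently, let $\xi$ have density $f(s)=4\cos^2(2\pi(s-\frac12))$ on $[\frac14,\frac34]$. Set $\ell=\xi\mathbf 1+\zeta/8\in[0,1]^d$, and define

$$f_\pm(y)=f\big(y\mp\tfrac1{8B}\big),\qquad f_0=\frac{f_++f_-}2,\qquad\psi=\frac{f_+-f_-}{f_++f_-}.$$

The scaled cost $y=\ell^\top v/B$ has density $f_0\,(1+\psi\,u^\top v)$. Moreover $|\psi|\le1$, $\int f_0\psi=0$, and

$$\int f_0\psi^2\le\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le\frac1{16B^2}\int\big((\sqrt f)'\big)^2=\frac{\pi^2}{4B^2}\le\frac5{2B^2}.$$

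*The strategies.* Put $\epsilon=B\sqrt{h/(5n)}$ and $\delta=\tau/(2d)$. Let $p_{1,j}$ be uniform on $X_j$. Given $p_t$, let $x_{t,j}$ be the mean of $p_{t,j}$, put $\Gamma_t=\Gamma(p_t)$, and define

$$A_t=\Pi^\top(\Pi\Gamma_t\Pi^\top+\delta^2I)^{-1/2}\Pi,\qquad u_t(j,z)=-\epsilon A_t(z-x_{t,j}),$$

$$p_{t+1,j}(z)=p_{t,j}(z)\big(1+\psi(y_t)\,u_t(j,z)^\top v_t\big).$$

The condition on $n$ gives $\|u_t(j,z)\|_1\le\epsilon d\|\Pi\|^2/\delta<1$. Since $u_t(j,\cdot)$ has mean zero under $p_{t,j}$, each $p_{t+1,j}$ is a distribution. For $z\in X_j$, opponent $(j,z)$ draws $\ell_t$ as above with $u=u_t(j,z)$.

Fix a forecaster. Let $\mathbb E_0$ refer to the process in which the $y_t$ are drawn independently from $f_0$. Under opponent $(j,z)$, the history up to and including $v_t$ has density $p_{t,j}(z)/p_{1,j}(z)$ with respect to this process.

Take the expected regret against $z$ in round $t$ under opponent $(j,z)$, and sum with weights $\omega_jp_{1,j}(z)$. The result is

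$$\frac18\mathbb E_0\sum_{j,z}\omega_jp_{t,j}(z)\,u_t(j,z)^\top(v_t-z)=\frac\epsilon8\mathbb E_0\operatorname{tr}(A_t\Gamma_t).\tag{5}$$

*Information.* Under $\mathbb E_0$, $p_t$ is a martingale. The expected increment of $K(p_t)$ therefore equals $\mathbb E_0\sum_j\omega_j\mathrm{KL}(p_{t+1,j}\|p_{t,j})$. Bounding KL by $\chi^2$ shows that this is at most

$$\frac{5\epsilon^2}{2B^2}\,\mathbb E_0\,v_t^\top A_t\Gamma_tA_tv_t\le\frac h{2n}\,\mathbb E_0\|\Pi v_t\|^2\le\frac h{2n}.$$

By Markov's inequality, $K(p_t)\le h$ with probability at least $1/2$. On this event $\operatorname{tr}(A_t\Gamma_t)\ge\tau-d\delta=\tau/2$, because $\lambda/\sqrt{\lambda+\delta^2}\ge\sqrt\lambda-\delta$ for $\lambda\ge0$. The trace is always nonnegative.

Summing (5) over $t$, some opponent $(j,z)$ forces expected regret at least $n\epsilon\tau/32\ge B\tau\sqrt{nh}/72$ against $z$. Since $z\in\operatorname{conv}\mathcal T$, it does so against some action. $\blacksquare$

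**Corollary 7** *If $\mathcal S$ has constant weight, $N_k\ge2$ and $n\ge Cd^{13}$, then $R_n(\mathcal T)\ge cB\sqrt{nk}$ for some $\mathcal T\subseteq\mathcal S$.*

**Proof:** The class contains $k+1$ affinely independent actions. They are linearly independent because the weight is constant. Being integer vectors, they span a parallelepiped of volume at least $1$.

While one of them is within distance $1/d$ of the span of the others, delete it. Each deletion multiplies the volume by at least $d$. After $s$ deletions, Hadamard's inequality gives $d^s\le d^{(k+1-s)/2}$, so $s\le(k+1)/3$. We are left with $\mathcal T=\{z_0,\dots,z_r\}$, where $r\ge k/3$, and the dual vectors have norm at most $d$. They form a matrix $\Pi$ with $\Pi z_0=0$, $\Pi z_i=e_i$ and $\|\Pi\|^2\le d^3$.

Take the single set $X_1=\{z_0+r^{-1}\sum_ib_i(z_i-z_0):b\in\{0,1\}^r\}$, with weight $1$, and let $h=r/10$. If $K(p)\le h$, the corresponding random vector $b$ has entropy at least $0.59r$. Add independent uniform noise on $[0,1]^r$ and compare with the Gaussian of the same covariance:

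$$0.59r\le\tfrac12\ln\det\big(2\pi e(\mathrm{Cov}\,b+I/12)\big)\le0.18r+\sqrt{12}\operatorname{tr}\big[(\mathrm{Cov}\,b)^{1/2}\big].$$

Since $\Pi\Gamma(p)\Pi^\top=r^{-2}\mathrm{Cov}\,b$, Lemma 6 applies with $\tau=1/9$. $\blacksquare$

### 6.3 Finding a hard subclass

Let $k$ attain $\sigma(\mathcal S)$, and set

$$\theta=e^{-384},\quad\beta=17(2/\theta)^8d^3,\quad\Lambda=\ln(\beta d),\quad h_0=\ln N_k,\quad h_1=\frac{h_0}{2\Lambda},\quad h=\frac{h_1}\Lambda.$$

Note that $\max\{16,1+\log_2d\}\le\Lambda\le C\ln d$. If $h<1$, then $\sigma(\mathcal S)\le\Lambda\sqrt{2k}$, and Corollary 7 proves (b). Assume from now on that $h\ge1$.

*Step 1: sets whose dimension is hard to reduce.* Put $E_0=\{0\}$. While $\dim E_{j-1}<k$, choose $N_k$ actions that are distinct modulo $E_{j-1}$. Whenever possible, pass to a subset that keeps at least a fraction $e^{-h_1}$ of the points and has less than half the affine dimension modulo $E_{j-1}$.

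After $\lceil\log_2d\rceil$ such steps, at least $e^{h_0/2}>1$ points would remain in dimension zero, which is impossible. So the process stops earlier, at a set $X_j$ with $|X_j|\ge e^{h_0/2}$ and dimension $r_j\ge1$ modulo $E_{j-1}$. Put $E_j=E_{j-1}+\operatorname{span}(X_j-X_j)$.

The construction ends with a subspace $E=E_J$ of dimension $D=\sum_jr_j\ge k$. Let $\omega_j=r_j/D$.

The sums $z_1+\dots+z_J$ with $z_j\in X_j$ are all distinct, as one sees by reducing modulo $E_{J-1},E_{J-2},\dots$ in turn. They lie in $\{0,\dots,J\}^d$ and in one translate of $E$, whose points are determined by $D$ coordinates. Hence $e^{Jh_0/2}\le(d+1)^D$. As $h_0\ge2\Lambda^2$, this gives

$$J\le D/\Lambda\le D/16.\tag{6}$$

*Step 2: subsets whose covariance is hard to reduce.* Regard covariances as operators on $E$. For a tuple $Y$ of nonempty sets $Y_j\subseteq X_j$, define

$$\operatorname{cost}(Y)=\sum_j\omega_j\min\Big\{1,\frac1{h_1}\ln\frac{|X_j|}{|Y_j|}\Big\},\qquad\Psi(Y)=\max_p\ln\det(I+\beta\Gamma(p)),$$

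where each $p_j$ is supported on $Y_j$. Then $0\le\Psi\le D\Lambda$. Fix a tuple $Y$ minimizing $\Psi+2D\Lambda\operatorname{cost}$. Comparison with $(X_j)$ gives $\operatorname{cost}(Y)\le1/2$.

Let $Q=I+\beta\Gamma(p^*)$ attain $\Psi(Y)$. Covariance is concave in the distribution, so first-order optimality gives

$$\operatorname{tr}\big[Q^{-1}(I+\beta\Gamma(p))\big]\le D\quad\text{for all }p\text{ supported on }Y.\tag{7}$$

The indices with $|Y_j|\ge e^{-h_1}|X_j|$ have total weight at least $1/2$. For each of them, Step 1 provides between $r_j/2$ and $r_j$ pairs in $Y_j$ whose differences are independent modulo $E_{j-1}$. Together these differences form an integer matrix $\Delta$ with at least $D/4$ independent columns.

If $p_j$ picks a random endpoint of a random pair, then $\Gamma(p)\succeq\Delta\Delta^\top/(4d)$. Since $\det\Delta^\top\Delta\ge1$, we get $\det Q\ge(\beta/(4d))^{D/4}$. It follows that

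$$\text{at least }D/8\text{ eigenvalues of }Q\text{ exceed }2/\theta.\tag{8}$$

Indeed, otherwise $\det Q\le(\beta d)^{D/8}(2/\theta)^D$, contrary to the choice of $\beta$.

Call $j$ *good* if $\beta\|z-z'\|_{Q^{-1}}^2\le4D\Lambda$ for all $z,z'\in Y_j$. Applying (7) with each $p_j$ uniform on a farthest pair shows that the other indices have total weight at most $1/\Lambda$. Let $\mathcal T$ be the union of the good $Y_j$. We shall apply Lemma 6 to these sets, with their weights $\omega_j$.

*Step 3: little information leaves much covariance.* Let $p$ be a tuple on the good $Y_j$ with $K(p)\le h$. Let $x_j$ be the mean of $p_j$, and put $W=I+\beta\Gamma(p)$. For good $j$, let

$$Y_j'=\big\{z\in Y_j:\|z-x_j\|_{W^{-1}}^2\le2\operatorname{tr}(W^{-1}\mathrm{Cov}\,p_j)\big\}.$$

For the other indices, let $Y_j'$ be a single point of $Y_j$.

For good $j$, Markov's inequality gives $p_j(Y_j')\ge1/2$. By data processing,

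$$\ln(|Y_j|/|Y_j'|)\le2\,\mathrm{KL}(p_j\|\mathrm{unif}\,Y_j)+2\ln2.$$

Thus $\operatorname{cost}(Y')-\operatorname{cost}(Y)\le1/\Lambda+4h/h_1=5/\Lambda$. Minimality of $Y$ gives $\Psi(Y')\ge\ln\det Q-10D$.

On the other hand, every $p'$ supported on $Y'$ satisfies $\operatorname{tr}[W^{-1}(I+\beta\Gamma(p'))]\le2D$. By the arithmetic–geometric mean inequality, $\Psi(Y')\le\ln\det W+D\ln2$.

Hence $H=Q^{-1/2}WQ^{-1/2}$ has $\det H\ge e^{-11D}$, and $\operatorname{tr}H\le D$ by (7). If $s$ eigenvalues of $H$ are below $\theta$, then $\det H\le\theta^se^D$. Therefore

$$\text{at most }D/32\text{ eigenvalues of }H\text{ are below }\theta.\tag{9}$$

*Step 4: conclusion.* Write $P_E$ for the orthogonal projection onto $E$, and choose one $z_j\in Y_j$ for each $j$. Within the span of the eigenvectors in (8), let $F$ be the subspace orthogonal to all $Q^{-1/2}P_Ez_j$. By (6), $\dim F\ge D/16$. Define

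$$\Pi=\sqrt{\beta/(4D\Lambda)}\;P_FQ^{-1/2}P_E,$$

which does not depend on $p$. Since $\Pi z_j=0$, the definition of good indices gives $\|\Pi v\|\le1$ on $\mathcal T$. For $p$ as in Step 3,

$$\Pi\Gamma(p)\Pi^\top=\frac1{4D\Lambda}P_F(H-Q^{-1})P_F.$$

By (8) and (9), this quadratic form is at least $\theta/(8D\Lambda)$ on the unit vectors of a subspace of dimension at least $D/32$. So Lemma 6 applies with $\tau=c\sqrt{D/\Lambda}$. Since $h,B\le d$ and $\|\Pi\|^2/\tau\le Cd^3$, its condition on the horizon holds for $n\ge Cd^{13}$. We obtain

$$R_n(\mathcal T)\ge cB\sqrt{nDh/\Lambda}\ge cB\sqrt{nk\ln N_k}\,/\Lambda^{3/2}.\qquad\blacksquare$$

## 7 Applications

To apply Theorem 1 it is enough to exhibit good subspaces, since the forecaster need not find them. Throughout this section $n\ge d^4$, and $\widetilde O$ hides powers of $\ln n$. The following estimate is often convenient.

**Proposition 8** *Let $\rho=\max_{x\in\operatorname{conv}\mathcal S}\sum_i\sqrt{x_i}$. Then $\sigma(\mathcal S)\le\rho\sqrt{\ln(d+1)}$, and ShapeBand has expected regret $\widetilde O(B\rho\sqrt n)$.*

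**Proof:** Discard the coordinates that no action uses. The maximizer $x$ then has positive entries, and optimality gives $\sum_iv_i/\sqrt{x_i}\le\rho$ for every action $v$. Let $U$ be spanned by the $k-1$ coordinates with the largest $x_i$. Every other coordinate has $\sqrt{x_i}\le\rho/k$, so an action uses at most $\rho^2/k$ of them. Hence $N_k\le(d+1)^{\rho^2/k}$. Now apply (1) and Theorem 1. $\blacksquare$

### 7.1 Multitask bandits with constraints

Suppose that $m$ games, with $R_1,\dots,R_m$ actions, are played in parallel, and that $\mathcal S$ is an arbitrary set of permitted joint actions. The games can no longer be treated separately. Still, Cauchy–Schwarz gives $\rho\le\sum_j\sqrt{R_j}$, so the expected regret is $\widetilde O(m\sqrt n\sum_j\sqrt{R_j})$.

For example, take $m$ games with two actions and one game with $m^2$ actions. Allow any set of at least $2^{m/2}$ joint actions that uses every action of the large game. The span has dimension of order $m^2$, so $\sqrt{d\ln N}$ has order $m^{3/2}$. Taking $U_1$ to be the span of the coordinates of the small games gives $\mathcal D(\mathcal S)=O(m\sqrt{\ln m})$. This is smaller by a factor of order $d^{1/4}/\sqrt{\ln d}$.

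### 7.2 Matchings and spanning trees in arbitrary graphs

Let $\mathcal S$ be any family of forests in a graph. A forest can be oriented so that each vertex has at most one outgoing edge. Split each $x_i$ between the two orientations of edge $i$, and apply Cauchy–Schwarz at each vertex. This gives $\rho\le\sum_u\sqrt{\deg u}$, so the expected regret is

$$\widetilde O\Big(B\sqrt n\sum_u\sqrt{\deg u}\Big).$$

For spanning trees, and for perfect matchings in graphs that need not be bipartite, the oracle runs in polynomial time. So does the whole forecaster.

As an example, consider perfect matchings in a graph on $m$ vertices. Let it consist of an even clique on about $m^{2/3}$ vertices, disjoint four-cycles covering the other vertices, and any further set of edges of bounded degree. The span has dimension of order $m^{4/3}$, and $\ln N$ has order $m$. The bound of [4] is then of order $Bm^{7/6}\sqrt n$, while ours is $\widetilde O(Bm\sqrt n)$.

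## 8 Conclusions

The factor $\sqrt{d\ln N}$ in the regret of combinatorial bandits can be replaced by $\mathcal D(\mathcal S)$. For $n\ge d^4$, a linear optimization oracle suffices to attain the new bound in polynomial time, at the price of a factor $O(\sqrt{\ln n})$. We do not know whether an efficient forecaster can avoid this factor.

The lower bound has three restrictions: it assumes constant weight and a polynomially long horizon, it uses an adaptive opponent, and it concerns the hardest subclass of $\mathcal S$. It therefore leaves room for smaller regret on a particular class whose additional actions make exploration cheaper. Whether an oblivious opponent can force the same bound is not settled here.
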